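# Resampling Is Almost All You Need: The Price of Student-Free Data from a Noisy Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitating a noisy expert takes exponentially many offline demonstrations but only polynomially many online labels, and this gap has been offered as an explanation for the success of on-policy distillation. The online protocol changes two things at once, however: the student chooses the states, and the expert's samples need not be executed. We ask how much of the gap is due to the student. We study *student-free* data collection, in which a collector may resample the noisy expert but knows nothing about the policy class, and we determine its minimax label complexity up to constant factors.

With $A$ actions, horizon $H$ and dominated noise, removing the student costs a factor of order $A\log H$. For arbitrary known noise and target error $\epsilon$, it costs a factor of order $1+A\epsilon$, so at high accuracy a reusable offline dataset is as efficient as any interactive algorithm. The exponential gap returns, for every collector, once the action space is exponentially large. The upper bounds come from a sequential filter that converts noisy samples into demonstrations of a stochastic clean expert. The lower bounds hold even for collectors that may query any state at any time.

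## 1 Introduction

There are two standard ways to obtain data for imitation learning (IL). In offline IL, an expert produces a dataset once, and any number of students can then be trained on it by behavior cloning (BC). In online IL, which includes DAgger [14] and on-policy distillation (OPD) [1], the expert labels trajectories generated by the student, so every student needs new data. When the expert is clean and belongs to the student's policy class $\Pi$, offline data are already optimal in the worst case [5].

Sriraman, Liu, Hsu and Block [16] showed that noise overturns this conclusion. In their model, the learner wants to imitate a clean policy $\pi^\star$ but only sees samples from $\pi^\star_\eta=(1-\eta)\pi^\star+\eta\nu$. Learning from rollouts of $\pi^\star_\eta$ can require on the order of $(1-\eta)^{-H}$ demonstrations, whereas polynomially many online episodes suffice. Lee, Gil and Kang [8] have since found the optimal online rate.

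The two protocols in this separation differ in two respects. An online learner steers with its policy class. It can also look at an expert sample without executing it. Only the first of these ties the data to a particular student. Someone preparing a public fine-tuning dataset can resample the teacher's next token many times, but cannot consult students that do not yet exist. Our question is therefore: *How many more noisy labels are needed if the data must be collected before the student is known?*

For a deterministic expert, the natural collector takes a vote at every step. For a stochastic expert, voting destroys the distribution that we want to learn. One could estimate the action probabilities and subtract the noise, but accuracy $1/H$ takes order $H^2$ labels at each state. Our first result is a cheaper procedure. It adapts to the domination parameter $\kappa$ of [16], which limits how much the noise can outweigh the expert on the expert's own actions.

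**Theorem 1 (Informal version of Theorem 5).** *Fix the noise level $\eta$, and suppose that $\eta$ and $\nu$ are known. Without any policy class, one can sample an action from a distribution $\sigma\ge(1-1/H)\pi^\star$ using $O(A\kappa\log H)$ noisy labels in expectation under $\kappa$-domination, and $O(AH)$ in general.*

Rolling out $\sigma$ gives a dataset that covers the clean expert. Our main result is that maximum likelihood on this dataset is optimal among student-free methods, which identifies what the student contributes.

**Theorem 2 (Informal version of Corollary 2).** *Suppose that $\kappa\ge1/\eta$, the horizon is long, and the action space is not exponentially large. Removing the student from data collection multiplies the minimax number of labels by*
$$
\Theta\big(A\log(2+H/\kappa)\big)\ \text{ if }\kappa\le H,\qquad\qquad \Theta(1+A\epsilon)\ \text{ without domination.}
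$$
*If the action space is exponentially large, every student-free method needs $e^{\Omega(\eta H)}$ labels.*

The student's advantage is thus at most logarithmic in the horizon, but it can be linear in the number of actions. It matters most when the expert's samples rarely repeat, as when one action is an entire reasoning step. For deterministic experts the number of actions plays no role.

**Theorem 3 (Informal version of Theorem 8).** *For deterministic experts and unknown corruption with constant margin, the student-free label complexity is $\Theta(H\log H\cdot\log|\Pi|/\epsilon)$. This exceeds the online guarantee of [16] by a factor of $\log H$.*

Section 2 sets up the problem. Section 3 gives the filter and the upper bounds, Section 4 gives the lower bounds, and Section 5 treats deterministic experts. Section 6 discusses limitations and related work. All proofs are in the appendices.

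## 2 Formal Problem Setup and Preliminaries

We work in an episodic Markov decision process (MDP) with horizon $H$, a countable state space, and an action space $\mathcal A$ of size $A\ge2$. The time step is part of the state. A policy $\pi$ induces a trajectory law $\mathbb P^\pi$ with expectation $\mathbb E^\pi$. We write
$$
\mathsf D(P,Q)=1-\sum_x\sqrt{P(x)Q(x)},\qquad \mathsf D(\pi,\pi')=\mathsf D(\mathbb P^\pi,\mathbb P^{\pi'})
$$
for the squared Hellinger distance, and recall that $\sqrt{\mathsf D}$ is a metric. As in [8, 16], the error of an output $\hat\pi$ is $\mathsf D(\hat\pi,\pi^\star)$, which controls the loss in expected reward [5]. The output may depend on the history. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only, and $x\wedge y=\min\{x,y\}$.

Given a noise level $\eta\in(0,1)$ and a corruption policy $\nu$, let $\pi_\eta=(1-\eta)\pi+\eta\nu$. A *label* at state $s$ is an independent draw from $\pi^\star_\eta(\cdot\mid s)$. Except in Section 5, both $\eta$ and $\nu$ are known.

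**Definition 1 ($\kappa$-domination [16]).** For $\kappa\in[1,\infty]$, the corruption is *$\kappa$-dominated* if, for all $\pi\in\Pi$,
$$
\nu(a\mid s)\le\kappa\big(\pi^\star(a\mid s)+\pi(a\mid s)\big)\quad\text{whenever}\quad\pi^\star(a\mid s)+\pi(a\mid s)>0 .
$$
The value $\kappa=\infty$ imposes no condition.

An *instance* consists of an MDP, a class $\Pi$ with $|\Pi|\le N$ for a given $N\ge2$, an expert $\pi^\star\in\Pi$, and a $\kappa$-dominated corruption.

**Definition 2 (Student-free IL).** An algorithm consists of a *collector* and a *learner*. The collector knows $H,\mathcal A,\eta,\nu,\kappa,N$ and $\epsilon$. It runs episodes, and at each state it may draw any number of labels before choosing an action. The learner then receives the collector's record and the class $\Pi$, and outputs $\hat\pi$. The algorithm is *student-aware* if the collector is also given $\Pi$, and *student-free* if it is not.

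Let $\mathsf Q_{\rm free}$ and $\mathsf Q_{\rm aware}$ be the optimal worst-case expected numbers of labels among algorithms of each kind that achieve $\mathbb E\,\mathsf D(\hat\pi,\pi^\star)\le\epsilon$ on every instance. The offline protocol of [16] is student-free, with one label per state that is always executed. Their online protocol is student-aware and uses $H$ labels per episode.

The noise enters our bounds through
$$
\Lambda(x)=\frac{1-\eta+\eta x}{(1-\eta)^2}.
$$
Our benchmark is the optimal online guarantee.

**Theorem 4 (Theorem 9 of [8]).** *There is an online IL algorithm with $\mathbb E\,\mathsf D(\hat\pi,\pi^\star)\le\epsilon$ after $O(\Lambda(\kappa\wedge H/\epsilon)\log N/\epsilon)$ episodes. Hence*
$$
\mathsf Q_{\rm aware}\lesssim H\,\Lambda(\kappa\wedge H/\epsilon)\,\frac{\log N}{\epsilon}.
$$

Proposition 1 below shows that resampling does not improve this rate. The ratio $\mathsf Q_{\rm free}/\mathsf Q_{\rm aware}$ therefore compares student-free data with optimal on-policy data.

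## 3 Cleaning a Noisy Expert without a Student

Fix a state, and write $p$, $q$ and $\nu$ for the clean, noisy and corrupting action distributions there. If we could accept a label $a\sim q$ with probability $1-r$, where $r=\eta\nu(a)/q(a)$, the accepted label would have law $p$. We do not know $q(a)$, but we can simulate a random walk whose odds of stepping down are $r$. Started at 1, this walk avoids 0 forever with probability exactly $1-r$. Algorithm 1 truncates this infinite experiment.

> **Algorithm 1. SIFT: Student-Independent Filtering of Trajectories**
>
> **Input:** a state and a tolerance $\beta\in(0,1)$.
>
> **Parameters.** If $\kappa\beta\ge1$, set $\gamma=0$ and $m=\big\lceil\frac{\eta}{(1-\eta)\beta}\big\rceil$. Otherwise set
> $$\gamma=\frac{1-\eta}{1-\eta+4\eta\kappa},\qquad m=1+\Big\lceil\frac{14}{\gamma}\log\Big(2+\frac1{\kappa\beta}\Big)\Big\rceil,\qquad T=\Big\lceil\frac{6m}{\gamma}\Big\rceil .$$
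>
> **Duel for an action $a$.** Draw from $q$ with probability $1/(1+\eta)$ and from $\nu$ otherwise, and repeat until the draw equals $a$. The outcome is $+1$ if the last draw came from $q$, and $-1$ otherwise.
>
> **Repeat the following attempt until an action is returned.**
> 1. Draw a candidate $a\sim q$.
> 2. *Race.* Start a counter at 1 and add duels for $a$ until it equals $0$ or $m$. Reject if it equals $0$.
> 3. *Deadline* (skipped if $\gamma=0$). Start a new counter at 0 and add duels for $a$ until it equals $m$. Reject if this has not happened after $T$ duels.
> 4. Return $a$.

The race accepts slightly too often, and it lets pure noise through with probability $1/m$. The deadline removes most of this noise, at the risk of rejecting a genuine action. The constants are chosen so that the race's excess always compensates for that risk.

**Theorem 5.** *Suppose that $\nu(a)\le2\kappa p(a)$ whenever $p(a)>0$, as holds under $\kappa$-domination. The output law $\sigma$ of SIFT satisfies $\sigma(a)\ge(1-\beta)p(a)$ for all $a$, and the expected number of labels is*
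$$
\lesssim A\cdot\Lambda(\kappa\wedge\beta^{-1})\cdot\log\Big(2+\frac1{\kappa\beta}\Big).
$$

The proof is in Appendix B.1. No policy class appears in the statement, so it yields a black-box reduction to the clean setting.

**Corollary 1.** *Suppose that the hypothesis of Theorem 5 holds at every state. Then $n$ rollouts of SIFT with $\beta=\delta/(nH)$ can be coupled to coincide with $n$ independent clean demonstrations with probability at least $1-\delta$.*

Every guarantee for clean offline IL therefore transfers, with failure probability increased by $\delta$. This includes guarantees for infinite classes and for misspecified experts, such as those of [13].

For the optimal label count, it is enough to cover the clean expert within a constant factor. Put
$$
\Gamma=A\cdot\Lambda(\kappa\wedge H)\cdot\log(2+H/\kappa).
$$
The collector rolls out SIFT with $\beta=1/(2H)$ for $n$ episodes. At every visited state it also stores $k=\lceil4\Lambda(\kappa\wedge 6H/\epsilon)\rceil$ fresh labels. The learner returns
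$$
\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{\text{stored }(s,a)}\log\pi_\eta(a\mid s).\tag{1}
$$

**Theorem 6.** *For $\epsilon\in(0,1)$ and $n=\lceil48\log(eN)/\epsilon\rceil$, the estimator (1) satisfies $\mathbb E\,\mathsf D(\hat\pi,\pi^\star)\le\epsilon$. Hence*
$$
\mathsf Q_{\rm free}\lesssim H\big(\Gamma+\Lambda(\kappa\wedge H/\epsilon)\big)\frac{\log N}{\epsilon}.
$$

The second term is the online rate of Theorem 4, and the first is the cost of steering without a student. The number of episodes is the same as for a clean expert, and $\Pi$ is used in only one likelihood maximization.

**Remark 1 (Peaked experts).** Suppose that $q(a)\ge1/S$ on the support of $p$, for a known $S$. A screening step then replaces $A$ by $S$ in Theorem 5, at an additional cost of $O(S\log(2/\beta)/(1-\eta))$ labels. See Appendix B.2.

## 4 The Student Is Worth the Size of the Action Space

SIFT handles one state at a time. A collector could instead backtrack, search a tree of continuations, or concentrate on actions that happen to repeat. Our next result shows that none of this helps until the cost becomes exponential. Both lower bounds in this section hold even if the collector knows the MDP and may query any state at any time.

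**Theorem 7.** *There are universal constants $c,C>0$ such that, whenever $\kappa\ge1/\eta$, $H\ge C/\eta$ and $\epsilon\le1/16$,*
$$
\mathsf Q_{\rm free}\gtrsim\min\big\{H\Gamma,\ e^{c\eta H}\big\}\cdot\frac{\log N}{\epsilon}.
$$

The proof, in Appendix C, hides the differences between policies at the end of typical clean trajectories. Along the way, each rare action has one of three hidden levels: absent, weak or strong. The three noisy probabilities form a geometric progression. As a result, the likelihood of *any* short record under the middle level is nearly the geometric mean of its likelihoods under the other two. Until a state has been sampled heavily, an action that might be weak might also be pure noise, and a typical clean trajectory uses many weak actions.

One such construction loses logarithmic factors, because a collector can guess its way through a few ambiguous steps. We therefore stack blocks with geometrically increasing numbers of ambiguous steps, so that guessing in one block multiplies the cost of all later blocks.

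The other term of Theorem 6 is necessary even with a student. Lee et al. [8] prove this for the online protocol, and a standard argument of the same kind covers arbitrary queries.

**Proposition 1.** *Under the conditions of Theorem 7, $\mathsf Q_{\rm aware}\gtrsim H\Lambda(\kappa\wedge H/\epsilon)\log N/\epsilon$.*

Together these results answer our question.

**Corollary 2.** *Under the conditions of Theorem 7, if $H\Gamma\le e^{c\eta H}$, then*
$$
\mathsf Q_{\rm free}\asymp H\big(\Gamma+\Lambda(\kappa\wedge H/\epsilon)\big)\frac{\log N}{\epsilon}
$$
*and*
$$
\frac{\mathsf Q_{\rm free}}{\mathsf Q_{\rm aware}}\asymp
\begin{cases}
A\log(2+H/\kappa), & \kappa\le H,\\
1+AH/\kappa, & H\le\kappa\le H/\epsilon,\\
1+A\epsilon, & \kappa\ge H/\epsilon .
\end{cases}
$$

Within this range, the ratio depends on neither $\eta$ nor $N$. At the other extreme, when $A\ge e^{c\eta H}$, Theorem 7 extends the exponential lower bound of [16] from passive rollouts to all student-free collectors, with a smaller constant in the exponent.

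## 5 Deterministic Experts with Unknown Corruptions

We now take the unknown-corruption setting of [16]. The policies in $\Pi$ are deterministic, and all that is known about the noise is that $\eta\le\alpha$ and $\nu(a\mid s)\le\rho$, with margin $\Delta=1-\alpha(1+\rho)>0$. Their online algorithm NAILGUN uses $O(H\log N/(\Delta^2\epsilon))$ labels [16, Theorem 9].

**Theorem 8.** *In this setting, a student-free algorithm that knows only $\Delta$ about the noise achieves $\mathbb E\,\mathsf D(\hat\pi,\pi^\star)\le\epsilon$ with*
$$
O\Big(\frac{H\log(2H)}{\Delta^2}\cdot\frac{\log N}{\epsilon}\Big)
$$
*labels, for any number of actions. Conversely, for $H\ge3$ and $\epsilon\le1/16$, every student-free algorithm needs $\Omega(H\log H\cdot\log N/\epsilon)$ labels in expectation on some instance with two actions, $\eta=1/2$ and uniform $\nu$.*

The collector takes a plurality vote at each step, and the logarithmic overhead is familiar from noisy computation [4, 10]. Comparing Theorems 7 and 8 shows that the factor $A$ comes from the randomness of the clean expert. The proof is in Appendix D.

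## 6 Discussion

Unless the action space is exponentially large, the ability to discard expert samples is enough to remove the exponential cost of offline data. The remaining advantage of on-policy data is given by Corollary 2. Table 1 summarizes the rates.

| Setting | Student-aware | Student-free |
|---|---|---|
| $1/\eta\le\kappa\le H$ | $\asymp H\Lambda(\kappa)$ | $\asymp AH\Lambda(\kappa)\log(2+H/\kappa)$ |
| No domination | $\asymp H\Lambda(H/\epsilon)$ | $\asymp H\Lambda(H/\epsilon)+AH\Lambda(H)$ |
| $A\ge e^{c\eta H}$ | $\asymp H\Lambda(\kappa\wedge H/\epsilon)$ | $\gtrsim e^{c\eta H}$ |
| Deterministic, constant margin | $\lesssim H$ | $\asymp H\log H$ |

*Table 1. Labels in units of $\log N/\epsilon$. The first three rows assume the conditions of Theorem 7, and the first two also assume $H\Gamma\le e^{c\eta H}$. The student-aware upper bounds are from [8, 16].*

### 6.1 Limitations

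For stochastic experts, SIFT needs the exact noise level and samples from $\nu$. Repeated labels must be independent, and our costs are expected costs. The lower bounds are worst-case statements about Hellinger error, with unoptimized constants, and Theorem 7 does not cover $\kappa<1/\eta$. As in [8, 16], the expert provides only samples. If its probabilities were visible, known noise could simply be subtracted. We report no experiments.

### 6.2 Related Work

**Noisy experts.** The model, the domination condition and the separation that motivates our question are due to Sriraman et al. [16]. Sekhari et al. [15] proved an earlier exponential offline lower bound under a different noise model. Lee et al. [8] resolved the online questions left open in [16]. The online algorithms in these works all steer with the learner's class. Other accounts of the value of interaction rest on misspecification or on value representations [17, 18].

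**Bernoulli factories.** Simulating a function of an unknown distribution from its samples is the Bernoulli factory problem [7], which has been extended to larger alphabets [3, 11]. Sampling correctors [2] pursue a related goal under structural assumptions. The race in SIFT follows the random-walk approach of Nacu and Peres [12] and Huber [6], and its $1/\beta$ cost parallels Huber's optimal inverse-slack cost for linear factories. We add the compensated deadline, which gives the optimal dependence on $\kappa$ while preserving a pointwise lower bound on $\sigma$. Lower bounds for a single coin do not imply Theorem 7, since a collector need not simulate the expert at any state.

**Voting.** Logarithmic overheads for noisy queries go back at least to Feige et al. [4]. Meyerson et al. [10] use stepwise voting to execute long language-model tasks at cost $\Theta(H\log H)$. Theorem 8 adapts these ideas to learning.

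### 6.3 Future Directions

Between our two models lies a collector that holds an imperfect proxy for future students. It would be useful to know which relation between proxy and student removes the factor $A$. It is also open whether SIFT can adapt to the parameter $S$ of Remark 1 without being told it.

## References

1. R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. ICLR, 2024.
2. C. Canonne, T. Gouleakis, R. Rubinfeld. Sampling correctors. arXiv:1504.06544.
3. S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
4. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
5. D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
6. M. Huber. Nearly optimal Bernoulli factories for linear functions. arXiv:1308.1562.
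7. M. Keane, G. O'Brien. A Bernoulli factory. ACM Trans. Model. Comput. Simul., 1994.
8. D. Lee, H. Gil, S. Kang. The price of noise in online imitation learning. arXiv:2612.38141.
9. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
10. E. Meyerson et al. Solving a million-step LLM task with zero errors. arXiv:2511.09030.
11. G. Morina, K. Łatuszyński, P. Nayar, A. Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. arXiv:1912.09229.
12. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.
13. D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.
14. S. Ross, G. Gordon, D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
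15. A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.
16. V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
17. L. Viano et al. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
18. H. Zhang, J. Gai, J. Kim, B. Liu, A. Risteski. When does online imitation learning help in LLM post-training? arXiv:2606.30445.

## A Technical Tools

We use the following comparison inequality. It is Lemma 4 of [16], stated there with constant $9/2$, and equation (8) of [8].

**Lemma 1.** *For any policies $\pi,\pi'$, with $d_h=\mathsf D(\pi(\cdot\mid s_h),\pi'(\cdot\mid s_h))$,*
$$
\mathsf D(\pi,\pi')\le6\,\mathbb E^{\pi'}\Big[1-\prod_{h=1}^H(1-d_h)\Big].
$$

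The next lemma is a truncated form of Lemma 2 of [16].

**Lemma 2.** *For action distributions $p,p',\nu$ and any $x\in(0,\infty)$,*
$$
\mathsf D(p,p')\le4\Lambda(x)\,\mathsf D(p_\eta,p'_\eta)+\frac1{2x}.
$$
*The last term can be dropped if $\nu\le x(p+p')$ on the support of $p+p'$.*

*Proof.* At an action with $p+p'>0$ and $\nu\le x(p+p')$,
$$
\Big(\sqrt{p_\eta}-\sqrt{p'_\eta}\Big)^2\ge\frac{(1-\eta)^2(p-p')^2}{2(p_\eta+p'_\eta)}\ge\frac{(1-\eta)^2}{2(1-\eta+2\eta x)}\cdot\frac{(p-p')^2}{p+p'}\ge\frac{(\sqrt p-\sqrt{p'})^2}{4\Lambda(x)}.
$$
At every other action, $(\sqrt p-\sqrt{p'})^2\le p+p'\le\nu/x$. Sum over actions and divide by 2. Under the additional hypothesis, the actions of the second kind contribute zero. ∎

We also use the following consequence of integrating a tail bound:
$$
\mathbb P(X>t)\le Ne^{-nt}\ \text{ for all }t>0\quad\Longrightarrow\quad\mathbb EX\le\log(eN)/n.\tag{2}
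$$

## B Proofs from Section 3

### B.1 Proof of Theorem 5

We first analyze a single attempt.

**Lemma 3.** *The probability $w(a)$ that an attempt returns $a$ satisfies*
$$
(1-\eta)p(a)\le w(a)\le(1-\eta)p(a)+\frac{\eta\nu(a)}{m}\,e^{-\gamma(m-1)/14}.\tag{3}
$$
*Given any candidate, the expected number of duels in the attempt is at most $11m$.*

*Proof.* We may assume $q(a)>0$. Put $r=\eta\nu(a)/q(a)\in[0,1]$, so that $q(a)(1-r)=(1-\eta)p(a)$. Duels are independent, equal $+1$ with probability $1/(1+r)$, and have mean
$$
\mu=\frac{1-r}{1+r}=\frac{(1-\eta)p(a)}{(1-\eta)p(a)+2\eta\nu(a)}.
$$
If $r=0$, the candidate is accepted after at most $2m$ duels and both claims hold. Assume $r>0$.

*The race.* By the gambler's ruin formula, the candidate passes with probability $\phi=(1+r+\dots+r^{m-1})^{-1}$. We have $\phi(1-r^m)=1-r$, and AM–GM gives $\phi\le r^{-(m-1)/2}/m$. Hence
$$
1-r\le\phi=1-r+r^m\phi\le1-r+\frac rm\,r^{(m-1)/2}.\tag{4}
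$$
Multiplying by $q(a)$ proves (3) when $\gamma=0$.

*The deadline.* Let $\gamma>0$, and let $X_t$ be the sum of $t$ fresh duels.

If $p(a)=0$, then $r=1$, $\phi=1/m$, and the walk is symmetric. Since $T\le7m/\gamma$, Hoeffding's maximal inequality gives
$$
\mathbb P\Big(\max_{t\le T}X_t\ge m\Big)\le e^{-m^2/(2T)}\le e^{-\gamma m/14},
$$
which proves (3).

If $p(a)>0$, then $\mu\ge\gamma$ by the hypothesis on $\nu$. Thus $r\le e^{-2\mu}\le e^{-2\gamma}$, and the upper bound in (3) follows from (4). For the lower bound, note that
$$
-\log(1-\mu^2)=\sum_{j\ge1}\frac{\mu^{2j}}{j}\ge\sum_{j\ge1}\frac{\mu^{2j}}{2j-1}=\frac\mu2\log\frac1r .
$$
Therefore $\mathbb E\,r^{X_1/2}=\sqrt{1-\mu^2}\le r^{\mu/4}$. Missing the deadline implies $X_T<m$. By Markov's inequality and $T\mu\ge6m$,
$$
\mathbb P(X_T<m)\le r^{-m/2}\,r^{T\mu/4}\le r^m .
$$
It follows that $w(a)\ge q(a)\phi(1-r^m)=(1-\eta)p(a)$.

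*The number of duels.* By (4), $\phi\le2\mu+1/m$. If $\mu>0$, Wald's identity shows that the race has expected length $(m\phi-1)/\mu\le2m$. If $\mu=0$, its expected length is $m-1$.

When $\gamma>0$, the deadline stage is reached with probability $\phi$ and then has expected length at most $\min\{T,m/\mu\}$. Its contribution is at most $2m+T/m\le2m+7/\gamma\le9m$, because $m\ge1/\gamma$. ∎

*Proof of Theorem 5.* Let $Z=\sum_aw(a)$. By (3),
$$
1-\eta\le Z\le(1-\eta)(1+\xi),\qquad\text{where}\quad\xi=\frac{\eta}{(1-\eta)m}\,e^{-\gamma(m-1)/14}.
$$
If $\gamma=0$, then $\xi\le\beta$ by the choice of $m$. Otherwise $m\ge1/\gamma$ bounds the first factor of $\xi$ by $1/(4\kappa)$, and the exponential is at most $\kappa\beta$, so again $\xi\le\beta$. Thus
$$
\sigma=\frac wZ\ge\frac p{1+\beta}\ge(1-\beta)p .
$$

A duel for $a$ uses $1/(q(a)+\eta\nu(a))\le1/q(a)$ labels in expectation. By Wald's identity, an attempt uses at most
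$$
1+\sum_{a:\,q(a)>0}q(a)\cdot\frac{11m}{q(a)}\le12mA
$$
labels in expectation, and SIFT uses at most $12mA/Z\le12mA/(1-\eta)$.

If $\kappa\beta\ge1$, then $m/(1-\eta)\le\Lambda(1/\beta)$. Otherwise $1/(\gamma(1-\eta))\le4\Lambda(\kappa)$, so $m/(1-\eta)\lesssim\Lambda(\kappa)\log(2+1/(\kappa\beta))$. ∎

### B.2 Proofs of Corollary 1 and Remark 1

*Proof of Corollary 1.* The joint law of the $n$ rollouts is pointwise at least $(1-\beta)^{nH}\ge1-\delta$ times the clean joint law. Their total variation distance is therefore at most $\delta$. ∎

*Proof of Remark 1.* Run SIFT with tolerance $\beta/2$. Before each race, draw $k_0=\lceil8S\log(2/\beta)\rceil$ fresh labels, and reject the candidate unless it makes up at least a $1/(2S)$ fraction of them.

By the Chernoff bound, this rejects a candidate in the support of $p$ with probability at most $e^{-k_0/(8S)}\le\beta/2$. Screening can only decrease $Z$, so $\sigma\ge(1-\beta/2)^2p\ge(1-\beta)p$. Also $Z\ge(1-\eta)/2$.

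By Markov's inequality, any candidate $a$ survives screening with probability at most $2Sq(a)$. The expected cost of an attempt is thus at most
$$
1+k_0+\sum_{a:\,q(a)>0}q(a)\cdot2Sq(a)\cdot\frac{11m}{q(a)}=1+k_0+22Sm .
$$
Dividing by $Z$ gives the claim. ∎

### B.3 Proof of Theorem 6

Let $\sigma$ be the policy executed by the collector. By Theorem 5,
$$
\mathbb P^\sigma\ge\Big(1-\frac1{2H}\Big)^H\,\mathbb P^{\pi^\star}\ge\frac12\,\mathbb P^{\pi^\star}.\tag{5}
$$
For $\pi\in\Pi$, let $e_h=\mathsf D(\pi_\eta(\cdot\mid s_h),\pi^\star_\eta(\cdot\mid s_h))$ and
$$
\Phi(\pi)=\mathbb E^\sigma\Big[1-\prod_h(1-e_h)^k\Big].
$$
Given the states, the stored labels are independent. The square root of their likelihood ratio between $\pi$ and $\pi^\star$ therefore has mean $(1-\Phi(\pi))^n$. If $\hat\pi=\pi$, this ratio is at least 1. Markov's inequality and a union bound give $\mathbb P(\Phi(\hat\pi)>t)\le Ne^{-nt}$, so (2) gives $\mathbb E\,\Phi(\hat\pi)\le\epsilon/48$.

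Now let $d_h=\mathsf D(\pi(\cdot\mid s_h),\pi^\star(\cdot\mid s_h))$. Lemma 2 with $x=\kappa\wedge 6H/\epsilon$ gives $d_h\le ke_h+\epsilon/(12H)$, whichever term attains the minimum. Since $1\wedge t\le2(1-e^{-t})$ for $t\ge0$,
$$
1-\prod_h(1-d_h)\le1\wedge\sum_hd_h\le2\Big(1-\prod_h(1-e_h)^k\Big)+\frac\epsilon{12}.
$$
Lemma 1 with $\pi'=\pi^\star$ and (5) now give $\mathsf D(\pi,\pi^\star)\le24\,\Phi(\pi)+\epsilon/2$ for every $\pi\in\Pi$. Hence $\mathbb E\,\mathsf D(\hat\pi,\pi^\star)\le\epsilon$. By Theorem 5, each of the $nH$ steps uses $O(\Gamma+k)$ labels in expectation. ∎

## C Proofs from Section 4

We reduce student-free learning to a search problem in Appendix C.1. We construct one hard block in Appendix C.2 and stack such blocks in Appendix C.3. Appendix C.4 proves the remaining statements.

### C.1 Mazes

Fix $\eta$ and an action distribution $\nu$, used at every state. A *maze* of depth $\ell$ is a random pair $(\pi,G)$, where $\pi$ is a policy on the complete $A$-ary tree of depth $\ell$ and $G$ is a set of leaves. Its *mass* is $\mathbb E[\mathbb P^\pi(G)]$.

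An *explorer* is a randomized algorithm that knows the law of the maze and adaptively queries arbitrary nodes. An internal node $v$ returns a draw from $\pi_\eta(\cdot\mid v)$, and a leaf returns nothing. The explorer *succeeds* if it ever queries a leaf in $G$. Let $Q$ be its number of queries. We use two properties.

- A maze is *$M$-hard* if every explorer succeeds with probability at most $\mathbb E[Q]/M$.
- A maze is *$(M,\theta)$-opaque* if, given any record of at most $M$ labels, every leaf has posterior probability at most $\theta$ of lying in $G$.

The posterior is proportional to the prior times the product of the label probabilities, however the queries were chosen. The *trivial maze*, of depth 0 with its only node in $G$, is 1-hard and has mass 1.

To *stack* one maze on another, attach an independent copy of the lower maze to every leaf of the upper one. A leaf is a target if it is a target of its copy and that copy hangs from a target of the upper maze. Masses multiply under stacking.

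**Lemma 4.** *Stacking an $(M,\theta)$-opaque maze on an $M'$-hard maze gives an $M''$-hard maze, where*
$$
\frac1{M''}=\frac1M+\frac\theta{M'}.
$$

*Proof.* We have $\mathbb P(Q>M)\le\mathbb E[Q]/M$, so it remains to bound the success probability of the explorer stopped after $\lfloor M\rfloor$ queries.

For an upper leaf $x$, let $Q_x$ count this stopped explorer's queries to the copy at $x$, and let $\mathcal E_x$ be the event that it queries a target of that copy. Everything outside the copy is independent of it and can be simulated privately. Hardness therefore gives $\mathbb P(\mathcal E_x)\le\mathbb E[Q_x]/M'$.

Condition on the explorer's random seed, its record, and the realizations of all lower copies. This determines every $\mathcal E_x$. The conditional law of the upper maze is its posterior given at most $M$ labels, so $x$ is an upper target with conditional probability at most $\theta$. The stopped explorer thus succeeds with probability at most
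$$
\theta\sum_x\mathbb P(\mathcal E_x)\le\frac{\theta\,\mathbb E[Q]}{M'}.\qquad∎
$$

**Lemma 5.** *Suppose there is an $M$-hard maze of depth $H-1$ and mass at least $3/4$, whose policy always satisfies $\nu\le2\kappa\pi$ on the support of $\pi$. Then, for $\epsilon\le1/16$,*
$$
\mathsf Q_{\rm free}\ge\frac{M\lfloor\log_2N\rfloor}{64\,\epsilon}.
$$
*If the maze's policy is deterministic, the bound holds already for deterministic classes.*

*Proof.* Let $d=\lfloor\log_2N\rfloor$ and $K=\lfloor d/(16\epsilon)\rfloor\ge d$. The MDP consists of $K$ trees of depth $H-1$, starts at a uniformly random root, and has one final action at each leaf.

*A random instance.* Place independent mazes $(\pi_i,G_i)$ on the trees. Independently draw a uniform subset $I\subseteq[K]$ of size $d$ and a uniform bit $\omega(x)$ for every leaf $x$. Identify two of the actions with the bits 0 and 1.

For $b\in\{0,1\}^I$, let $\pi^b$ follow the maze policies at internal nodes. At a leaf $x$, it plays $\omega(x)\oplus b_i$ if $x\in G_i$ for some $i\in I$, and plays $\omega(x)$ otherwise. Let $\Pi=\{\pi^b\}_b$, and let $\pi^\star=\pi^b$ for a uniform $b$.

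Every realization is a valid instance. Indeed, $|\Pi|\le N$, the policies agree at internal nodes, and they are deterministic at leaves, so $\kappa$-domination holds.

*The collector.* The table of the expert's final actions is uniform and independent of the mazes, $I$ and $b$. This has two consequences. First, the mazes and the collector's run are jointly independent of $I$. Second, labels at leaves can be simulated without knowing the mazes, so the collector acts as an explorer on each tree. If $\mathcal E_i$ is the event that it queries a leaf of $G_i$, then
$$
\sum_{i=1}^K\mathbb P(\mathcal E_i)\le\frac{\mathbb E[Q]}M .
$$

*The learner.* Reveal the mazes, $I$ and $\omega$ to the learner, in addition to the record. For $i\in I$, if $\mathcal E_i$ fails, the likelihood of the record does not involve $b_i$. In that case $b_i$ is still uniform.

The two possible trajectory laws from root $i$ are at squared Hellinger distance $g_i=\mathbb P^{\pi_i}(G_i)$. By the triangle inequality, any law has average squared distance at least $g_i/4$ from the two. The total error is the average of the errors over the $K$ roots, so
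$$
\mathbb E\,\mathsf D(\hat\pi,\pi^\star)\ge\frac1{4K}\,\mathbb E\sum_{i\in I}g_i\mathbf 1_{\mathcal E_i^c}=\frac d{4K^2}\sum_{i=1}^K\mathbb E\big[g_i\mathbf 1_{\mathcal E_i^c}\big]\ge\frac d{4K}\Big(\frac34-\frac{\mathbb E[Q]}{KM}\Big).
$$
If $\mathbb E[Q]<KM/2$, this exceeds $d/(16K)\ge\epsilon$. An algorithm that is accurate on every instance therefore has $\mathbb E[Q]\ge KM/2\ge Md/(64\epsilon)$ on average over instances, and hence on some instance. ∎

### C.2 A Three-Level Block

Let $B=A-1$. Call action $0$ the *main* action and $1,\dots,B$ the *side* actions. Set $\nu(0)=5/6$ and $\nu(a)=1/(6B)$ for each side action $a$.

**Lemma 6.** *Let $1/\eta\le\kappa<\infty$, $\ell\ge1$ and $R>1$, and put $L=\ell/(18\kappa)$. There is a maze of depth $\ell$ and mass at least $1-8/L$, with $\nu\le2\kappa\pi$ on the support of $\pi$, that is $(M,\theta)$-opaque for*
$$
M=\frac{B\,\ell\,\eta\kappa\log R}{96(1-\eta)^2},\qquad\theta=\exp\Big(-\frac L{320R}\Big).
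$$

*Proof.* **Construction.** Let $y=\eta/(6B)$ and $u=(1-\eta)/(\eta\kappa)\le1$. Give each side edge $(v,a)$ an independent uniform level $z\in\{0,1,2\}$. According to its level, set
$$
\pi(a\mid v)=0,\qquad\frac1{6B\kappa},\qquad\text{or}\qquad\frac{2+u}{6B\kappa}.
$$
The noisy probability of an edge of level $z$ is then
$$
y_z=y(1+u)^z .
$$
The main action receives the remaining clean probability, which is at least $1/2$. Its noisy probability is also at least $1/2$. The inequality $\nu\le2\kappa\pi$ holds on the support by inspection.

Let $G$ consist of the leaves whose path has no edge of level 0, at least $L/2$ edges of level 1, and at most $5L$ side edges.

**Mass.** A rollout meets fresh levels at every node. Averaged over the levels, its steps are therefore independent. Each has level 1 with probability $1/(18\kappa)$, level 2 with probability $(2+u)/(18\kappa)$, and never has level 0.

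The number of level-1 edges is binomial with mean $L$, and the number of side edges is binomial with mean at most $4L$. Chebyshev's inequality bounds each of the two ways of missing $G$ by $4/L$.

**One edge.** Fix a side edge $(v,a)$. Suppose that $v$ has received $k$ labels, of which $k_a$ equal $a$ and $k_0$ equal $0$. Let $\zeta$ denote the levels of the other side edges at $v$. If our edge has level $z$, the likelihood of these labels has the form
$$
F_z(\zeta)=f(\zeta)\,y_z^{k_a}\,(t-y_z)^{k_0},
$$
where $t=t(\zeta)\le1$ and $t-y_z\ge1/2$. Since $y_0y_2=y_1^2$ and $y_0+y_2-2y_1=yu^2$,
$$
(t-y_0)(t-y_2)=(t-y_1)^2-t\,yu^2\ge(t-y_1)^2(1-4yu^2)\ge(t-y_1)^2e^{-8yu^2}.
$$
The last step uses $4yu^2\le2/3$. Consequently,
$$
F_1(\zeta)\le e^{4yu^2k}\sqrt{F_0(\zeta)F_2(\zeta)} .
$$
Summing over $\zeta$ and applying Cauchy–Schwarz shows that the posterior probabilities $P_0,P_1,P_2$ of the three levels satisfy $P_1^2\le e^{8yu^2k}P_0P_2$.

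Call $v$ *light* if $k\le k^\ast:=\log R/(8yu^2)$. At a light node, whatever labels were observed,
$$
P_0\ge P_1^2/R.\tag{6}
$$

**One leaf.** The stated value of $M$ equals $Lk^\ast/4$. After at most $M$ labels, at most $L/4$ nodes fail to be light.

Fix a leaf whose path has at most $5L$ side edges, since no other leaf can lie in $G$. Let $E$ be the set of its side edges that leave light nodes. If the leaf is in $G$, then $E$ contains no edge of level 0 and at least $L/4$ edges of level 1.

The posterior is a product over nodes, and the edges in $E$ leave distinct nodes. For $s\in(0,1]$, Markov's inequality therefore bounds the posterior probability of this event by
$$
(1+s)^{-L/4}\prod_{e\in E}\big((1+s)P_1^e+P_2^e\big).
$$
By (6), each factor satisfies
$$
1-P_0^e+sP_1^e\le1-\frac{(P_1^e)^2}R+sP_1^e\le1+\frac{s^2R}4 .
$$
The probability is thus at most $\exp(-sL/8+5Ls^2R/4)$. Taking $s=1/(20R)$ gives $\theta$. ∎

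### C.3 Proof of Theorem 7

Fix a universal constant $L_0\ge80$ such that $e^{-\sqrt x/320}\le1/(16\log x)$ for all $x\ge L_0$, and take $C=144L_0$. Define
$$
\bar\kappa=\kappa\wedge\frac HC\ \ge\ \frac1\eta,\qquad\lambda=\frac H{144\,\bar\kappa}\ \ge\ L_0,\qquad W=\frac{BH\eta\bar\kappa}{(1-\eta)^2}.
$$
Let $J\ge1$ be the largest integer with $4^{1-J}\bar\kappa\ge1/\eta$. We stack $J+1$ blocks from Lemma 6, numbered from the top, on the trivial maze.

*Blocks $j\le J$.* Use
$$
\ell_j=\lfloor2^{-j-1}H\rfloor,\qquad\kappa_j=4^{1-j}\bar\kappa,\qquad L_j=\frac{\ell_j}{18\kappa_j},\qquad R_j=\sqrt{L_j}.
$$
Since $H\ge C\bar\kappa\ge C4^{j-1}$, we have $\ell_j\ge2^{-j-2}H$, and so $L_j\ge2^{j-1}\lambda$. Lemma 6 gives
$$
M_j\ge\frac{8^{-j}\,W\log\lambda}{192},\qquad\theta_j\le\frac1{16\log\lambda}\le\frac1{16}.
$$

*Block $J+1$.* Use the remaining depth $\ell_{J+1}=H-1-\sum_{j\le J}\ell_j\ge H/4$, with $\kappa_{J+1}=1/\eta>4^{-J}\bar\kappa$ and $R_{J+1}=e$. Then $L_{J+1}\ge\eta H/72\ge2L_0$, and for a universal $c>0$,
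$$
M_{J+1}\ge\frac{4^{-J}\,W}{384},\qquad\theta_{J+1}\le e^{-c\eta H}.
$$

The stack has depth $H-1$ and mass at least $1-\sum_j8/L_j\ge1-20/L_0\ge3/4$. It meets the domination requirement of Lemma 5 because every $\kappa_j\le\kappa$. By repeated use of Lemma 4, it is $M$-hard with
$$
\begin{aligned}
\frac1M&=\sum_{j=1}^{J+1}\frac{\theta_1\cdots\theta_{j-1}}{M_j}+\theta_1\cdots\theta_{J+1}\\
&\le\frac{192}{W\log\lambda}\sum_{j\ge1}\frac{8^j}{16^{j-1}}+\frac{384\cdot4^J}{16^J\,W\log\lambda}+e^{-c\eta H}\\
&\lesssim\frac1{W\log\lambda}+e^{-c\eta H}.
\end{aligned}
$$
Finally, $B\asymp A$, $\bar\kappa\asymp\kappa\wedge H$, $\log\lambda\asymp\log(2+H/\kappa)$, and
$$
\Lambda(x)\asymp\frac{\eta x}{(1-\eta)^2}\quad\text{for }x\ge1/\eta.\tag{7}
$$
Thus $W\log\lambda\asymp H\Gamma$, and Lemma 5 completes the proof. ∎

### C.4 Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* We use Assouad's method. Let $d=\lfloor\log_2N\rfloor$ and
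$$
\kappa'=\kappa\wedge\frac H{800\,\epsilon}\ \ge\ \frac1\eta,\qquad t=\sqrt{\frac{128\,\epsilon\kappa'}H}\le\frac25,\qquad p_0=\frac1{4\kappa'},\qquad p_1=(1+t)^2p_0\le\frac12 .
$$
The MDP picks one of $d$ chains of length $H$ uniformly, and actions do not affect transitions. Let $\nu$ be uniform on $\{0,1\}$. For $b\in\{0,1\}^d$, the policy $\pi^b$ plays action 1 with probability $p_{b_i}$ throughout chain $i$, and action 0 otherwise. The corruption is $\kappa$-dominated. Draw $b$ uniformly.

The two policies on a chain are at distance at least $t^2p_0/2=16\epsilon/H$ at each step. Their trajectory laws are therefore at distance at least $1-e^{-16\epsilon}\ge10\epsilon$. Let $\hat b_i$ index the law closer to that of $\hat\pi$ on chain $i$. If $\hat b_i\ne b_i$, the error on that chain is at least $10\epsilon/4$. An accurate algorithm must therefore satisfy
$$
\frac1d\sum_i\mathbb P(\hat b_i\ne b_i)\le\frac25 .
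$$

The noisy probabilities of action 1 lie in $[\eta/2,1/2]$, and $p_1-p_0\le t/\kappa'$. The KL divergence between the two label laws, in either direction, is at most
$$
\frac{4(1-\eta)^2(p_1-p_0)^2}{\eta}\le\frac{512(1-\eta)^2\epsilon}{\eta\kappa'H}=:\iota .
$$
By the chain rule, the KL divergence between the records under $b$ and under $b$ with bit $i$ flipped is at most $\iota$ times the expected number of labels drawn on chain $i$. Pinsker's and Jensen's inequalities give
$$
\frac1d\sum_i\mathbb P(\hat b_i\ne b_i)\ge\frac12\Big(1-\sqrt{\frac{\iota\,\mathbb E[Q]}{2d}}\Big).
$$
Hence $\mathbb E[Q]\ge2d/(25\iota)$, and the claim follows from (7). ∎

*Proof of Corollary 2.* Since $\mathsf Q_{\rm free}\ge\mathsf Q_{\rm aware}$, Theorem 7 and Proposition 1 match the two terms of Theorem 6. Theorem 4 and Proposition 1 determine $\mathsf Q_{\rm aware}$. By (7),
$$
\frac{\mathsf Q_{\rm free}}{\mathsf Q_{\rm aware}}\asymp1+A\,\frac{(\kappa\wedge H)\log(2+H/\kappa)}{\kappa\wedge H/\epsilon},
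$$
which gives the three cases. ∎

## D Proofs from Section 5

*Upper bound in Theorem 8.* A *vote* at a state is the most frequent of $k=\lceil13\Delta^{-2}\log(8H)\rceil$ labels. The clean action's noisy probability exceeds that of every other action by at least $\Delta$.

Order the actions arbitrarily. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], the empirical distribution function is uniformly within $\Delta/5$ of the true one, except with probability $2e^{-2k\Delta^2/25}\le1/(4H)$. On that event every frequency is accurate to within $2\Delta/5$, so the vote is correct.

At each state of $n$ episodes, the collector takes two independent votes. It executes one and stores the other. Its policy $\sigma$ satisfies $\mathbb P^\sigma\ge\frac34\mathbb P^{\pi^\star}$. The learner gives a policy one point for each episode in which it agrees with all stored votes, and returns a policy of maximal score.

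Fix $\pi\in\Pi$, and let $X$ be the score of $\pi^\star$ minus that of $\pi$ in one episode. Since both policies are deterministic, $\mathsf D(\pi,\pi^\star)$ is the $\mathbb P^{\pi^\star}$-probability of visiting a state where they differ. The collector visits such a state with probability at least $\frac34\mathsf D(\pi,\pi^\star)$. If it does not, $X=0$. If it does, then $X=1$ with conditional probability at least $3/4$, and $X\ge-1$ always. Therefore
$$
\mathbb E\,3^{-X/2}\le1-\frac34\Big(1-\frac{\sqrt3}2\Big)\mathsf D(\pi,\pi^\star)\le e^{-\mathsf D(\pi,\pi^\star)/10}.
$$
Markov's inequality, a union bound and (2) give $\mathbb E\,\mathsf D(\hat\pi,\pi^\star)\le10\log(eN)/n$. Taking $n=\lceil10\log(eN)/\epsilon\rceil$ uses $2nHk$ labels, as claimed.

*Lower bound in Theorem 8.* Let $\ell=H-1\ge2$. On the binary tree of depth $\ell$, give each node an independent uniform clean action, and let $G$ contain only the leaf reached by these actions. This maze has mass 1.

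With $\eta=1/2$ and uniform $\nu$, one label changes the posterior odds at its node by a factor of 3. At a node with at most $k^\ast=\frac12\log_3\ell$ labels, each action therefore has posterior probability at least $1/(2\sqrt\ell)$.

After at most $\ell k^\ast/2$ labels, every path contains at least $\ell/2$ such nodes. The posterior is a product over nodes, so the maze is $(\ell k^\ast/2,\ e^{-\sqrt\ell/4})$-opaque. Stacking it on the trivial maze, Lemma 4 shows that it is $M$-hard with
$$
\frac1M=\frac2{\ell k^\ast}+e^{-\sqrt\ell/4}\lesssim\frac1{H\log H}.
$$
Lemma 5 with $\kappa=1$ gives the result. ∎
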